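# Bellman Error Based Feature Generation with Arbitrarily Weak Random Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the Bellman error must be fitted when it is used to generate features for policy evaluation. Existing contraction guarantees need almost exact fits when the discount factor $\gamma$ is close to one. We prove that no accuracy threshold exists if the regression spaces are drawn independently from a fixed distribution. In finite dimension, if a fit captures on average a fraction $\mu>0$ of the squared norm of its target, the mean squared error decays at the optimal rate $1-(1-\gamma^2)\mu$. This holds for every such distribution and every on-policy chain, with each feature added at weight one. We also give a dimension-free guarantee for general state spaces. In contrast, greedy selection can diverge for every $\gamma>0$, and replacing regression by LSTD is safe exactly when $\gamma<1/\sqrt2$.

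## 1 Introduction

A natural way to construct features in reinforcement learning is to fit the Bellman error of the current value estimate and add the fit to the model [1, 2, 3, 4, 5]. Such features are called Bellman Error Basis Functions (BEBFs). The procedure resembles boosting, but its theory asks for strong learners. The condition of Parr et al. [1] is that each feature be within angle $\cos^{-1}\gamma$ of the Bellman error. At $\gamma=0.99$, a single feature must then explain 98% of the squared error.

Fard et al. [2] generate BEBFs by regression on a fresh random projection of the original features, and add each one with weight one. Their analysis gives progress down to a floor set by the error of a single regression, and leaves the number of iterations open. Their experiments, however, succeed with projections of size 10 to 30 out of nearly half a million features. This suggests that the accuracy of individual fits is not what makes the method work.

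In this work, we show that independent randomization can replace accuracy. Bellman error fitting converges for every distribution over regression spaces, with no step size and no reversibility assumption. Its worst-case rate cannot be improved even by refitting all the weights. In particular, the algorithm of [2] converges on every trajectory and for every projection size.

The result is not a consequence of step-by-step contraction. The mean squared error can first grow by a power of the dimension, and two seemingly better algorithms can fail. Always selecting the feature that best fits the Bellman error can diverge at every positive discount. Solving the Bellman equation exactly on each random subspace, which iterates the method of [6], converges for all distributions if and only if $\gamma<1/\sqrt2$. The last statement also gives a sharp convergence criterion for randomized Gauss–Seidel on nonsymmetric systems.

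## 2 Notations and Background

Let $\mathcal H$ be a real separable Hilbert space. For operators, $A^T$ is the adjoint, $\|A\|$ and $\|A\|_F$ are the operator and Frobenius norms, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The semidefinite order is $\preceq$. We write $A_s=(A+A^T)/2$ and $A_a=A-A_s$.

### 2.1 Markov Decision Process and Contraction

Fix a policy $\pi$ with transition operator $P$, stationary distribution $\rho$ and expected reward $R\in L^2(\rho)$. Rewards may have either sign. We use only that the Bellman operator is an affine contraction:

$$\mathcal TV=R+GV,\qquad \|G\|\le\gamma<1. \tag{1}$$

We denote its fixed point by $V^*$ and set $M=I-G$. Three settings have this form.

* **Exact evaluation.** Here $\mathcal H=L^2(\rho)$, $G=\gamma P$ and $V^*=V^\pi$ [7].
* **A sampled trajectory** $((x_t,r_t)_{t=1}^n)$. Here $\mathcal H=\mathbb R^n$ and $(\mathcal TV)_t=r_t+\gamma V_{t+1}$, with $V_{n+1}=0$. This is the pathwise Bellman operator of [8].
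* **Function approximation.** In either case, $\mathcal H$ may be replaced by a closed subspace, and $\mathcal T$ followed by the orthogonal projection onto it. Then $V^*$ is the least-squares temporal difference (LSTD) solution. The extra projection does not change a regression onto features in $\mathcal H$, so it is never computed.

### 2.2 Bellman Error Based Feature Generation

The Bellman error of an estimate $V$ is

$$e_V=\mathcal TV-V=M(V^*-V).$$

Keller et al. [3] used it to guide dimensionality reduction, and Parr et al. [1] introduced the angle condition above. For a feature $\psi$ added with weight one, Lemma 3 of [2] gives contraction when $\|\psi-e_V\|<\frac{1-\gamma}{1+\gamma}\|e_V\|$. Later analyses of boosted fitted Q-iteration [4] and Krylov–Bellman boosting [5] are also stated in terms of the error of each residual fit, and the latter assumes a reversible chain. Our interest is in fits that miss almost all of the Bellman error.

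### 2.3 Random Learners and Subspace Correction

A *random learner* is a random self-adjoint operator $\Pi$ on $\mathcal H$ with $0\preceq\Pi\preceq I$. It maps a target to its fit. Least squares on random features, a random tiling or a random partition gives an orthogonal projection. Ridge regression is also covered. Let

$$K=\mathbb E\,\Pi .$$

The learner has *edge* $\mu$ if $K\succeq\mu I$. For projections, this means $\mathbb E\|\Pi f\|^2\ge\mu\|f\|^2$ for all $f$. In finite dimension, $\Pi$ vanishes almost surely on the kernel of $K$. Every nonzero learner therefore has a positive edge once $\mathcal H$ is taken to be the range of $K$.

Iterations driven by such operators are well understood in two cases. For symmetric problems, each step decreases an energy. This underlies randomized Kaczmarz, Gauss–Seidel, Schwarz and sketch-and-project methods [9, 10, 11, 12]. For commuting coordinate projections, Combettes and Pesquet [13] obtain the rate $1-(1-\gamma^2)\mu$, even for nonlinear maps, using the norm weighted by $K^{-1}$. Frommer and Szyld [14] also treat coordinate updates, under generalized diagonal dominance. Our setting has neither structure: transition operators are not symmetric, and regressions on overlapping feature sets do not commute.

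The following estimate, proved in the appendix, gives the edge of Gaussian projections. Sharper estimates appear in [15].

**Lemma 1.** *Let $X\in\mathbb R^{n\times D}$ have smallest nonzero singular value $\sigma$, and let $\kappa=\|X\|_F^2/\sigma^2$. Let $\Phi\in\mathbb R^{D\times d}$ have i.i.d. $\mathcal N(0,1/d)$ entries. On the column space of $X$, the orthogonal projection onto the column space of $X\Phi$ has edge $d/(d+1+\kappa)$.*

## 3 Weak Random BEBFs

We analyze the scheme of [2] with an arbitrary random learner in place of Gaussian projections.

> **Algorithm 1: Weak Random BEBFs**
>
> **Input:** a random learner $\Pi$ and a number of features $m$. **Output:** $V_m$.
>
> Set $V_0=0$. For $i=1,\dots,m$:
> 1. Draw an independent copy $\Pi_i$ of $\Pi$.
> 2. Fit the Bellman error: $\psi_i=\Pi_i(\mathcal TV_{i-1}-V_{i-1})$.
> 3. Set $V_i=V_{i-1}+\psi_i$.

### Convergence Analysis

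Our main result is that any positive edge is enough.

**Theorem 2.** *Assume (1) with $\dim\mathcal H=D$. Let the learner have edge $\mu>0$, and set $\theta=(1-\gamma^2)\mu$. For all $m\ge1/\theta$,*

$$\mathbb E\|V^*-V_m\|^2\le\frac{6\sqrt D\,(m+1)}{1-\gamma}\,(1-\theta)^m\,\|V^*\|^2 .$$

*Hence $V_m\to V^*$ almost surely, and $O\big(\theta^{-1}\log\frac{2D}{\theta\epsilon}\big)$ features give relative mean squared error $\epsilon\in(0,1)$.*

Full proofs are in the appendix, and we outline the idea here. As is standard (e.g. [16]), the second moment matrix of the error obeys a linear recursion. Rather than test this recursion against a fixed norm, we sum it over time and test it against the accumulated second moment $Y$ of the Bellman error. This measures the squared correlation between the value error of one run and the Bellman error of an independent run. With this choice the skew part of $M^{-1}$ cancels. The randomness of the learner contributes only $\operatorname{tr}(Y\Pi Y\Pi)\le\operatorname{tr}(Y\Pi Y)$, which depends in expectation on $K$ alone.

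Fard et al. fix the weights at one to simplify their analysis. In the worst case, this costs only logarithmic factors in the number of features. The proof is a span argument of the kind used for value iteration in [17].

**Theorem 3.** *For all $\gamma\in(0,1)$, $\mu\in(0,1]$ and $D$, there are a $D$-state chain and a projection learner with edge $\mu$ such that the following holds. If step 3 is replaced by any rule that chooses $V_i\in\operatorname{span}\{\psi_1,\dots,\psi_i\}$, then*

$$\mathbb E\|V^\pi-V_m\|^2\ge\big((1-\theta)^m-\gamma^{2D}\big)\|V^\pi\|^2 .$$

A learner that uses at most $d$ features has $\operatorname{tr}K\le d$, so it has no positive edge in infinite dimension. It is then enough for the value function to be a mixture of weak hypotheses. Conditions of this type are used for symmetric problems in [18].

**Theorem 4.** *Assume (1) and $\operatorname{tr}K<\infty$. Suppose $V^*=\mathbb E[\Pi h]$ for a random $h\in\mathcal H$, possibly dependent on $\Pi$, with $\mathbb E\|h\|^2\le B^2$. Let $\mathcal N_m=\operatorname{tr}\big(K(K+I/m)^{-1}\big)$. Then*

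$$\frac1m\sum_{t=0}^{m-1}\mathbb E\|V^*-V_t\|^2\le\frac{3B^2}{(1-\gamma)^2}\left(\frac1m+\sqrt{\frac{\mathcal N_m}{m}}\right),$$

*and the right side tends to zero.*

By convexity, the bound also holds for the average of the iterates. Theorems 2 and 4 each contain a finiteness assumption, and neither assumption can be removed.

**Theorem 5.** *There are $\gamma<1$ and $\mu,\alpha,c>0$ with the following properties.*

1. *On an infinite state space, some projection learner with edge $\mu$ makes $\mathbb E\|V^\pi-V_m\|^2$ grow exponentially.*
2. *For arbitrarily large $D$, some instance with $\dim\mathcal H=D$ and edge $\mu$ has $\max_m\mathbb E\|V^\pi-V_m\|^2\ge cD^\alpha\|V^\pi\|^2$.*

*In both cases $V^*=V^\pi\neq0$.*

Thus Theorem 2 cannot follow from a one-step contraction in any norm that is equivalent to $\|\cdot\|$ with constants depending only on $\gamma$ and $\mu$. The symmetric and commuting cases are both proved in that way.

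### Finite Sample Analysis

The algorithm CBEBF of [2] reuses a single trajectory. Let $X$ have rows $x_t^T$. Each iteration computes $\delta_t=r_t+\gamma x_{t+1}^Tw-x_t^Tw$, draws a fresh Gaussian $\Phi\in\mathbb R^{D\times d}$, and sets $w\leftarrow w+\Phi(X\Phi)^\dagger\delta$. We use the pathwise convention $x_{n+1}=0$. The fitted values $Xw$ then follow Algorithm 1 on the column space of $X$, so Lemma 1 and Theorem 2 give the following.

**Corollary 6.** *Fix any trajectory with $X\ne0$ and any $d\ge1$. Let $\hat w$ be the pathwise LSTD solution on all $D$ original features, and let $\theta=(1-\gamma^2)d/(d+1+\kappa)$. For $m\ge1/\theta$, the iterates of CBEBF satisfy*

$$\mathbb E\|X(w_m-\hat w)\|^2\le\frac{6\sqrt n\,(m+1)}{1-\gamma}(1-\theta)^m\|X\hat w\|^2 .$$

No sparsity, mixing or linearity of the Bellman error is assumed. Compression leaves no error floor on the sample, so on-sample guarantees for pathwise LSTD [8] transfer by the triangle inequality. A total of $\tilde O\big((1+\kappa/d)/(1-\gamma)\big)$ features suffices. A smaller projection is therefore compensated by proportionally more features, in line with the trade-off observed in [2].

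## 4 Comparative Analysis

We compare Algorithm 1 with two variants that do more work per feature. The first replaces the random draw by a search. Given a dictionary of unit vectors, the *greedy* rule picks the element $f$ that maximizes $|\langle f,e_V\rangle|$ and adds the least-squares fit $\langle f,e_V\rangle f$ to $V$. As in boosting, earlier weights are not refitted.

**Theorem 7.** *For every $\gamma\in(0,1)$, there are a finite chain with positive transition probabilities, a reward, and linearly independent unit features $f_0,\dots,f_{L-1}$ such that:*

1. *The span of the features is invariant under $P$ and contains $V^\pi$.*
2. *The greedy rule has no ties, visits the features cyclically, and satisfies $\|V^\pi-V_m\|\ge\tau^m/2$ for some $\tau>1$.*

By Theorem 2, drawing uniformly from the same dictionary converges geometrically. Random selection can thus succeed where both greedy and cyclic selection diverge.

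The second variant replaces regression by compressed LSTD [6]. For a projection learner, *iterated LSTD* takes $\psi_i$ to be the unique element of the range of $\Pi_i$ that satisfies

$$\Pi_i\,e_{V_{i-1}+\psi_i}=0 .$$

**Theorem 8.**

1. *Assume (1) with $\gamma<1/\sqrt2$ and $\dim\mathcal H=D$. For every projection learner with edge $\mu>0$ and all $m\ge1$, iterated LSTD satisfies*
$$\mathbb E\|V^*-V_m\|^2\le\frac{\sqrt D}{\vartheta}(1+\vartheta)^{1-m}\|V^*\|^2,\qquad\vartheta=\frac{(1-2\gamma^2)\mu}{34}.$$
2. *There are an eight-state chain and a projection learner with edge $1/2$ for which iterated LSTD fails to converge at $\gamma=1/\sqrt2$, and diverges almost surely for every larger $\gamma$.*

At the discounts common in practice, the cheaper regression step is therefore the one that is always safe.

## 5 Discussion

We have shown that Bellman error features need not be accurate. If their regression spaces are independent and identically distributed, any positive edge gives convergence at the optimal worst-case rate.

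The results also apply to linear systems $Ax=b$ with $A_s\succ0$. Let $\nu=\|A_s^{-1/2}A_aA_s^{-1/2}\|$. In the inner product defined by $A_s$, the operator $M=A_s^{-1}A/(1+\nu^2)$ satisfies $\|I-M\|^2\le\nu^2/(1+\nu^2)$. Consider i.i.d. subspaces with edge $\mu$ in this inner product.

* By Theorem 2, subspace correction with local solves of $A_s$ and relaxation $1/(1+\nu^2)$ converges at rate $1-\mu/(1+\nu^2)$, however the subspaces overlap.
* By Theorem 8, randomized block Gauss–Seidel and multiplicative Schwarz with exact local solves converge whenever $\nu<1$. This says that the numerical range of $A$ lies in the sector $|\arg z|<\pi/4$. The example in Section 8 shows that the angle is sharp.

The second statement extends the symmetric theory of [10, 11] without the diagonal dominance required in [14].

Several questions remain. Corollary 6 controls the distance to LSTD on the sample. When $n\ll D$, that solution can overfit, and we have not analyzed the generalization error under early stopping. We do not know the best power of $D$ in Theorem 2 or the best rate in Theorem 4. Our proofs also use that $\mathcal T$ is affine, so they do not cover optimal stopping or control.

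# Appendix

We begin with the inequality on second moments that drives Theorems 2 and 4. Throughout, $N=M^{-1}$ and $u_t=V^*-V_t$. Note that $\|M\|\le1+\gamma$ and $\|N\|\le1/(1-\gamma)$.

## 6 Trace Inequalities for Second Moments

Let $Q=N+N^T-I$. Expanding $M=I-G$ gives

$$Q=N^T(I-G^TG)N=N(I-GG^T)N^T .$$

Set $c_\gamma=\frac{1-\gamma}{1+\gamma}$. Since $\|Nx\|\ge\|x\|/(1+\gamma)$, we have

$$Q\succeq(1-\gamma^2)N^TN,\quad Q\succeq(1-\gamma^2)NN^T,\quad Q\succeq c_\gamma I,\quad N_s=\frac{I+Q}{2}\succeq\frac{I}{1+\gamma}. \tag{2}$$

Algorithm 1 gives $u_t=(I-\Pi_tM)u_{t-1}$. By independence, the trace class operators $\Sigma_t=\mathbb E[u_tu_t^T]$ satisfy

$$\Sigma_{t+1}=\mathcal S(\Sigma_t),\qquad\mathcal S(\Sigma)=\mathbb E\big[(I-\Pi M)\Sigma(I-\Pi M)^T\big].$$

**Lemma 9.** *Let $q>0$, $k\ge0$, $S=\sum_{t=0}^kq^{-t}\Sigma_t$ and $Y=MSM^T$. Then*

$$KMS+SM^TK-\mathbb E[\Pi Y\Pi]\preceq(1-q)S+q\,u_0u_0^T, \tag{3}$$

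$$\operatorname{tr}(QYKY)\le(1-q)\langle Y,S\rangle+q\langle u_0,Yu_0\rangle, \tag{4}$$

$$(1+\gamma)^{-2}\|Y\|_F^2\le\langle Y,S\rangle\le\|NY\|_F\|N^TY\|_F. \tag{5}$$

*Proof.* The left side of (3) is $S-\mathcal S(S)$. Also

$$\mathcal S(S)=q\sum_{t=1}^{k+1}q^{-t}\Sigma_t\succeq q(S-\Sigma_0),$$

which proves (3).

Take the inner product of (3) with $Y\succeq0$. Since $MS=YN^T$, the left side becomes

$$\operatorname{tr}\big((N+N^T)YKY\big)-\mathbb E\operatorname{tr}(Y\Pi Y\Pi).$$

As $Y\Pi Y\succeq0$ and $\Pi\preceq I$, we have $\mathbb E\operatorname{tr}(Y\Pi Y\Pi)\le\mathbb E\operatorname{tr}(Y\Pi Y)=\operatorname{tr}(YKY)$. This proves (4).

Finally, $\langle Y,S\rangle=\operatorname{tr}(YN\,YN^T)$, so Cauchy–Schwarz gives the upper bound in (5). The same trace equals $\|Y^{1/2}NY^{1/2}\|_F^2$, which is at least $\|Y^{1/2}N_sY^{1/2}\|_F^2$. By (2), $Y^{1/2}N_sY^{1/2}\succeq Y/(1+\gamma)$, and the lower bound follows. ∎

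## 7 Proof of the Convergence Results

### 7.1 Proof of Theorem 2

If $\theta=1$, then $G=0$ and $\Pi=I$ almost surely, so $u_1=0$. Otherwise apply Lemma 9 with $k=m$ and $q=(1-\theta)(1+1/m)$. The condition $m\ge1/\theta$ ensures $q\le1$. Let

$$a=\max\{\|NY\|_F,\|N^TY\|_F\}.$$

We bound the three terms in (4). By $K\succeq\mu I$ and (2),

$$\operatorname{tr}(QYKY)\ge\mu\operatorname{tr}(YQY)\ge\theta a^2 .$$

By (5), $\langle Y,S\rangle\le a^2$. Lastly,

$$\langle u_0,Yu_0\rangle=\langle M^Tu_0,NYu_0\rangle\le2a\|u_0\|^2 .$$

Hence $(\theta-1+q)a\le2q\|u_0\|^2$. Since $\theta-1+q=q/(m+1)$, this gives $a\le2(m+1)\|u_0\|^2$. Therefore

$$\mathbb E\|u_m\|^2\le q^m\operatorname{tr}S=q^m\operatorname{tr}(NY\,N^T)\le q^ma\|N\|_F\le3(1-\theta)^m\frac{a\sqrt D}{1-\gamma}.$$

This is the stated bound, as $u_0=V^*$. It is summable in $m$, so $u_m\to0$ almost surely. ∎

### 7.2 Proof of Theorem 4

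Let $\lambda=1/m$ and $W=(K+\lambda I)^{-1}$. Apply Lemma 9 with $k=m-1$ and $q=1+\lambda$.

The assumption on $V^*$ gives $\|u_0\|\le B$. Using $\Pi^2\preceq\Pi$ and $WKW\preceq W$, it also gives

$$\langle u_0,Wu_0\rangle=\mathbb E\langle h,\Pi Wu_0\rangle\le B\langle u_0,WKWu_0\rangle^{1/2}\le B\langle u_0,Wu_0\rangle^{1/2}.$$

Thus $\langle u_0,Wu_0\rangle\le B^2$.

Set $y=\|W^{-1/2}Y\|_F$, so that $y^2=\operatorname{tr}(YKY)+\lambda\|Y\|_F^2$. By (2), (4), (5) and $c_\gamma\le(1+\gamma)^{-2}$,

$$c_\gamma y^2\le q\langle W^{1/2}u_0,W^{-1/2}Yu_0\rangle\le qB^2y .$$

Hence $y\le qB^2/c_\gamma$.

Next we multiply (3) by $W$ and take the trace. Put $F=WK=I-\lambda W$, so that $0\preceq F\preceq I$. We obtain

$$2\operatorname{tr}(FMS)+\lambda\operatorname{tr}(WS)\le qB^2+\mathbb E\operatorname{tr}(W\Pi Y\Pi). \tag{6}$$

For every $u\in\mathcal H$,

$$2\langle u,FMu\rangle+\lambda\langle u,Wu\rangle=\|u\|^2+\langle Mu,FMu\rangle-\langle Gu,FGu\rangle\ge(1-\gamma^2)\|u\|^2 .$$

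So the left side of (6) is at least $(1-\gamma^2)\operatorname{tr}S$. On the right side,

$$\mathbb E\operatorname{tr}(W\Pi Y\Pi)\le\big(\mathbb E\|\Pi W\|_F^2\;\mathbb E\|Y\Pi\|_F^2\big)^{1/2}\le\operatorname{tr}(WKW)^{1/2}y\le\sqrt{m\mathcal N_m}\;y .$$

Combining these bounds gives

$$\frac1m\sum_{t<m}\mathbb E\|u_t\|^2\le\frac{q^{m-1}}m\operatorname{tr}S\le\frac{q^mB^2}{1-\gamma^2}\left(\frac1m+\frac1{c_\gamma}\sqrt{\frac{\mathcal N_m}m}\right).$$

Now use $q^m\le3$, $c_\gamma\le1$ and $(1-\gamma^2)c_\gamma=(1-\gamma)^2$.

If $k_j$ are the eigenvalues of $K$, then $\mathcal N_m/m=\sum_jk_j/(1+mk_j)$. This tends to zero by dominated convergence. ∎

### 7.3 Proof of Lemma 1

The columns of $Z=\sqrt d\,X\Phi$ are i.i.d. $\mathcal N(0,C)$ with $C=XX^T$. In an eigenbasis of $C$, changing the sign of one coordinate preserves the law of $Z$. So $K$ is diagonal in that basis.

Let $v$ be a basis vector with eigenvalue $s\ge\sigma^2$, and let $z=ZZ^Tv$. Gaussian moments give

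$$\mathbb E\langle v,z\rangle=ds,\qquad\mathbb E\|z\|^2=d(d+1)s^2+ds\operatorname{tr}C .$$

Since $z$ lies in the range of $\Pi$, we have $\langle v,z\rangle=\langle\Pi v,z\rangle$. By Cauchy–Schwarz,

$$\langle v,Kv\rangle=\mathbb E\|\Pi v\|^2\ge\frac{(ds)^2}{\mathbb E\|z\|^2}=\frac{d}{d+1+\operatorname{tr}C/s}\ge\frac d{d+1+\kappa}.\qquad∎$$

## 8 Proof of Theorem 8

For symmetric operators, define the bilinear form $\mathcal B(\Delta,\Delta')=\langle\Delta,M\Delta'M^T\rangle$. In (5) we needed its positivity only on semidefinite arguments. Here we need it on all symmetric arguments, which is the source of the threshold.

**Lemma 10.** *If $\gamma<1/\sqrt2$ and $\Delta$ is symmetric, then*

$$\mathcal B(\Delta,\Delta)\ge c_1\|M\Delta M^T\|_F^2,\qquad c_1=\frac{1-2\gamma^2}{(1-\gamma)(1+\gamma)^3}.$$

*Proof.* For a complex vector $z$, the number $z^*Mz$ lies in the disc with centre $\|z\|^2$ and radius $\gamma\|z\|^2$. So $|\operatorname{Im}z^*Mz|\le\nu\operatorname{Re}z^*Mz$, where $\nu=\gamma/\sqrt{1-\gamma^2}<1$. Taking $z=Nx$ gives $|x^*N_ax|\le\nu\,x^*N_sx$. Thus the skew operator $J=N_s^{-1/2}N_aN_s^{-1/2}$ has $\|J\|\le\nu$.

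Put $E=M\Delta M^T$ and $\tilde E=N_s^{1/2}EN_s^{1/2}$. Then

$$\mathcal B(\Delta,\Delta)=\operatorname{tr}(ENEN^T)=\|\tilde E\|_F^2-\operatorname{tr}(\tilde EJ\tilde EJ)\ge(1-\nu^2)\|\tilde E\|_F^2 .$$

By (2), $\|\tilde E\|_F\ge\|E\|_F/(1+\gamma)$, which gives the constant $c_1$. ∎

*Proof of part 1.* Since $M_s\succ0$, the operator $\Pi M$ is invertible on the range of $\Pi$. One iteration therefore multiplies the error by a random operator $A$ satisfying

$$\Pi MA=0,\qquad I-A=\Pi(I-A).$$

Fix $S\succeq0$. Let $S'=ASA^T$ and $Y'=MS'M^T$, with expectations $\bar S$ and $\bar Y$. Then $\Pi Y'=Y'\Pi=0$. Since

$$S-S'=\Pi(I-A)S+AS(I-A)^T\Pi,$$

we have $\mathcal B(S,S')=\mathcal B(S',S')$. Taking expectations and applying Lemma 10,

$$\mathcal B(S-\bar S,\bar S)=\mathbb E\,\mathcal B(S'-\bar S,S'-\bar S)\ge c_1\mathbb E\|Y'-\bar Y\|_F^2\ge c_1\mathbb E\|\Pi\bar Y\|_F^2\ge c_1\mu\|\bar Y\|_F^2. \tag{7}$$

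Now let $\Sigma_t=\mathbb E[u_tu_t^T]$ for iterated LSTD, and take $S=\sum_{t=0}^{m-1}(1+\vartheta)^t\Sigma_t$. Then

$$\bar S=\sum_{t=1}^m(1+\vartheta)^{t-1}\Sigma_t,\qquad S-\bar S\preceq u_0u_0^T+\vartheta\bar S .$$

Taking the inner product with $\bar Y\succeq0$ and using (7) gives

$$c_1\mu\|\bar Y\|_F^2\le\|u_0\|^2\|\bar Y\|_F+\vartheta(1-\gamma)^{-2}\|\bar Y\|_F^2 .$$

For $\gamma\le1/\sqrt2$ we have $(1+\gamma)^3/(1-\gamma)\le17$, so $c_1\mu\ge2\vartheta(1-\gamma)^{-2}$. Hence

$$\|\bar S\|_F\le(1-\gamma)^{-2}\|\bar Y\|_F\le\|u_0\|^2/\vartheta .$$

The claim follows from $(1+\vartheta)^{m-1}\mathbb E\|u_m\|^2\le\operatorname{tr}\bar S\le\sqrt D\|\bar S\|_F$. ∎

*Proof of part 2.* Take the cycle $j\mapsto j+1$ on $\mathbb Z_8$. Let $\mathcal H$ be spanned by the orthonormal features $f_1=\sqrt2\cos(\pi j/4)$ and $f_2=\sqrt2\sin(\pi j/4)$. This space is invariant under $P$, and in this basis

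$$M=\begin{pmatrix}1-g&-g\\ g&1-g\end{pmatrix},\qquad g=\gamma/\sqrt2 .$$

Let $R=f_1$, and let the learner draw each feature with probability $1/2$.

Suppose the Bellman error is a multiple of one feature, as it is initially. Drawing the other feature changes nothing. Drawing the same feature turns the Bellman error into a multiple of the other one, and multiplies its norm by $g/(1-g)$. This ratio equals one at $\gamma=1/\sqrt2$ and exceeds one for larger $\gamma$. The second kind of draw occurs infinitely often almost surely. ∎

## 9 Proof of the Lower Bounds

### 9.1 Proof of Theorem 3

Take states $0,\dots,D-1$, transitions $j\mapsto j-1\bmod D$, and reward $\mathbb 1\{j=0\}$. Then $V^\pi(j)=\gamma^j/(1-\gamma^D)$. The learner regresses on the indicators of a random set that contains each state with probability $\mu$. Thus $K=\mu I$.

If $V$ vanishes on the states $j\ge k$, then $e_V$ vanishes on the states $j\ge k+1$. The next feature vanishes there too, and it also vanishes at $k$ unless $k$ is drawn.

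Define $k_0=0$. Let $k_i=k_{i-1}+1$ if the $i$th set contains $k_{i-1}\bmod D$, and $k_i=k_{i-1}$ otherwise. By induction, $\psi_1,\dots,\psi_m$, and hence $V_m$, vanish on the states $j\ge k_m$. Summing $V^\pi(j)^2$ over these states gives

$$\|V^\pi-V_m\|^2\ge(\gamma^{2k_m}-\gamma^{2D})\|V^\pi\|^2 .$$

Since $k_m$ is binomial with parameters $m$ and $\mu$, we have $\mathbb E\gamma^{2k_m}=(1-\theta)^m$. ∎

### 9.2 Proof of Theorem 5

**The instance.** The state is $x=(x_1,x_2,\dots)\in\{\pm1\}^{\mathbb N}$ under the uniform measure. The next state is given by $x'_i=x_{2i}$. The functions $\chi_i(x)=x_i$ are orthonormal and satisfy $P\chi_i=\chi_{2i}$. Let $\mathcal H$ be their closed span.

Fix $\epsilon<1/2$ with $1/\epsilon$ a positive integer. The learner draws independent uniform signs $s_j$ and projects onto the closed span of

$$\sqrt{1-\epsilon}\,\chi_{2j}+s_j\sqrt\epsilon\,\chi_{2j-1},\qquad j\ge1 .$$

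Then $K$ is diagonal, with entries $\epsilon$ at odd indices and $1-\epsilon$ at even ones. The edge is $\mu=\epsilon$. Moreover,

$$\Pi=K+\sqrt{\epsilon(1-\epsilon)}\sum_js_jE_j,$$

where $E_j$ swaps $\chi_{2j-1}$ and $\chi_{2j}$ and sends the other basis vectors to zero.

**A renewal inequality.** Write $A_t=I-\Pi_tM$ and $\bar A=I-KM$. Define

$$F_m=\inf_{i\ge3\text{ odd}}\mathbb E\|MA_m\cdots A_1\chi_i\|^2 .$$

Fix an odd $i\ge3$, and let

$$g_t=M\bar A^t\chi_i=(I-MK)^tM\chi_i=\sum_{k=0}^{t+1}g_t(k)\chi_{2^ki}.$$

The coefficients $g_t(k)$ are polynomials in $\gamma$ that do not depend on $i$. For $\gamma>0$, the last one, $g_t(t+1)=-\gamma^{t+1}(1-\epsilon)^t$, is nonzero. Telescoping gives

$$MA_m\cdots A_1\chi_i=g_m-\sqrt{\epsilon(1-\epsilon)}\sum_{t=0}^{m-1}\sum_js_j^{(t+1)}MA_m\cdots A_{t+2}E_jg_t .$$

The terms on the right are orthogonal in mean square. Indeed, term $(t,j)$ carries the sign $s_j^{(t+1)}$ and otherwise depends only on later draws.

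Since $i\ge3$ is odd, no two indices $2^ki$ belong to the same pair $\{2j-1,2j\}$. So for $k\ge1$ and $j=2^{k-1}i$, we have $E_jg_t=g_t(k)\chi_{2^ki-1}$. The index $2^ki-1$ is again odd and at least $3$. Keeping only these terms and $g_m$,

$$F_m\ge\|g_m\|^2+\sum_{t=0}^{m-1}a_tF_{m-1-t},\qquad a_t=\epsilon(1-\epsilon)\sum_{k\ge1}g_t(k)^2. \tag{8}$$

**The weights sum to more than one.** Evaluate the polynomials at $\gamma=1$. Then $I-MK$ acts on the coefficients as a random walk on $k\ge0$. The walk moves right with probability $\epsilon$ from $0$ and with probability $1-\epsilon$ from elsewhere, and otherwise stays put. Thus $g_t=p_t^0-p_t^1$, where $p_t^l$ is its law at time $t$ when started at $l$.

Induction on $t$ gives $p_t^0(k)\le\epsilon/(1-\epsilon)$ for $k\ge1$. Started at $1$, the walk stays put $\epsilon t$ times on average. By Markov's inequality, $p_t^1$ puts mass at least $1/2$ on a set of at most $2\epsilon t+1$ points. Therefore

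$$\sum_{k\ge1}g_t(k)^2\ge\sum_{k\ge1}p_t^1(k)^2-2\sum_{k\ge1}p_t^0(k)p_t^1(k)\ge\frac1{8\epsilon t+4}-\frac{2\epsilon}{1-\epsilon}.$$

With $T=\epsilon^{-2}$, this yields

$$\sum_{t<T}a_t\ge\frac{1-\epsilon}8\log\Big(1+\frac2\epsilon\Big)-2 .$$

Fix $\epsilon$ small enough that the right side exceeds one. By continuity, $\sum_{t<T}a_t>1$ also holds for some $\gamma\in(0,1)$, which we now fix.

**Conclusion.** Choose $\tau>1$ with $\sum_{t<T}a_t\tau^{-t-1}\ge1$. Every $F_m$ is positive by (8). Induction in (8) then gives $F_m\ge c_0\tau^m$, where $c_0=\min_{l<T}F_l\tau^{-l}>0$.

Take $R=\chi_3-\gamma\chi_6$, so that $V^\pi=\chi_3$. Then $\mathbb E\|u_m\|^2\ge c_0\tau^m/4$, which proves part 1.

The error $u_t$ involves only indices up to $2^{t+2}$. Given $m\ge1$, let $D=2^{m+2}$. Use the chain on $\{\pm1\}^D$ with $x'_i=x_{2i}$ for $2i\le D$ and fresh uniform signs otherwise, and restrict the learner to $\chi_1,\dots,\chi_D$. The first $m$ iterations are unchanged. This proves part 2 with $\alpha=\log_2\tau$. ∎

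### 9.3 Proof of Theorem 7

We design the correlations between the Bellman error and the features so that each greedy step shifts them by one place and enlarges them.

**The correlations.** Choose $\beta\in(0,1)$ with $2\tan(\pi\beta/2)<\gamma$. By the binomial series, there is a positive integer random variable $\xi$ with

$$\mathbb E z^\xi=1-(1-z)^\beta\qquad(|z|\le1).$$

This is the Sibuya distribution, and $\Pr(\xi=1)=\beta$. For a large even $L$, let $\xi_L=\xi\bmod L$ and $p=\Pr(\xi_L>0)\ge\beta$. Define two $L$-periodic sequences by

$$\varphi(k)=\frac{\Pr(\xi_L>k)}p\quad(0\le k<L),\qquad c(k)=\frac{3\varphi(k)+\varphi(-1-k)-1}2 .$$

We have $\varphi(0)=1$ and $\varphi(L-1)=0$. For $1\le k<L$, we have

$$0\le\varphi(k)\le\min\{1-\beta,\ \Pr(\xi>k)/\beta\}.$$

Thus the mean of $\varphi$ over a period tends to zero as $L\to\infty$. Also, when $L$ is large and $1\le k\le L-2$, both $\varphi(k)$ and $\varphi(L-1-k)$ are at most $1-\beta$, and one of them is at most $\beta$. We can therefore fix $L$ such that

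$$c(0)=1,\qquad c(-1)=0,\qquad|c(k)|<1\ \text{ for }k\not\equiv0,\qquad\sum_{k=0}^{L-1}c(k)<0. \tag{9}$$

**Their Fourier transform.** For $\omega^L=1$, write $\hat c(\omega)=\sum_{k=0}^{L-1}c(k)\omega^k$. For $0\le k<L$,

$$p\,\big(\varphi(k)-\varphi(k-1)\big)=\mathbb 1\{k=0\}-\Pr(\xi_L=k).$$

Hence $(1-\omega)\hat\varphi(\omega)=\zeta/p$, where $\zeta=(1-\omega)^\beta$. The transform of $k\mapsto\varphi(-1-k)$ is $\bar\omega\hat\varphi(\bar\omega)$. So for $\omega\ne1$,

$$(1-\omega)\hat c(\omega)=\frac{3\zeta-\bar\zeta}{2p}=\frac{\operatorname{Re}\zeta+2\mathrm i\operatorname{Im}\zeta}p .$$

As $|\arg\zeta|<\pi\beta/2$, this number lies in the open sector $\Lambda=\{z:|\operatorname{Im}z|<\gamma\operatorname{Re}z\}$.

For $\tau>1$ close enough to one, $(1-\tau\omega)\hat c(\omega)\in\Lambda$ for all these $\omega$. The same holds at $\omega=1$, because $\hat c(1)<0$ by (9).

**The features.** Let $C$ be the real circulant matrix with entries

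$$C_{jk}=c(j-k)-\tau c(j-k-1).$$

It has unit diagonal by (9). It is normal, and its eigenvalues $(1-\tau\omega)\hat c(\omega)$ lie in $\Lambda$. Thus $C_s\succ0$, and

$$M=C_s^{-1/2}CC_s^{-1/2}=I-G$$

with $G$ skew and $\|G\|<\gamma$. Let $f_k$ be the $k$th column of $C_s^{1/2}$. These are linearly independent unit vectors with $\langle f_j,Mf_k\rangle=C_{jk}$. Define $R$ by $\langle f_j,R\rangle=c(j)$.

We claim that the greedy iterates satisfy

$$\langle f_j,e_{V_m}\rangle=\tau^mc(j-m).$$

This holds at $m=0$. If it holds at $m$, then by (9) the unique greedy choice is $f_{m\bmod L}$, with coefficient $\tau^m$. Therefore

$$\langle f_j,e_{V_{m+1}}\rangle=\tau^m\big(c(j-m)-C_{j,\,m\bmod L}\big)=\tau^{m+1}c(j-m-1),$$

which proves the claim. Hence $\|V^*-V_m\|\ge\|e_{V_m}\|/2\ge\tau^m/2$.

**The chain.** In a suitable orthonormal basis, the skew matrix $G/\gamma$ is block diagonal, with blocks $\left(\begin{smallmatrix}0&-t\\ t&0\end{smallmatrix}\right)$ and $0\le t<1$. Take the state space $\{\pm1\}^L$, and update the coordinate pairs of the blocks independently. With probability $t$, replace $(x_a,x_b)$ by $(x_b,-x_a)$, and otherwise resample the pair uniformly.

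All transition probabilities are positive, and the uniform distribution is stationary. The coordinate functions are orthonormal, and on their span $\gamma P=G$. Identifying $\mathbb R^L$ with this span realizes the construction, with $V^*=V^\pi$. ∎
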